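\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Pairwise Distortion Distribution Bounds for All Moments of the Random Codebook Quantization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A codebook drawn at random from the data is among the simplest vector quantizers, and its error reflects the intrinsic dimension of the source. Recent work bounds this error through the pairwise distortion distribution (PDD). Those bounds concern only the average over codebooks, and they can differ by a power of the codebook size. We strengthen them in three ways. First, we give lower and upper bounds on every moment of the error of the drawn codebook, in terms of the conditional PDD. For any source on $\Real^n$ and distortion exponent $\nu$, the bounds of order $k$ coincide when $k=1$, and in general they match up to two bits of rate and a factor of order $\min\{n,\log 2k\}^\nu$. The logarithm is unavoidable for dimension-free bounds based on the conditional PDD. Second, using one further geometric quantity, we determine all moments up to two bits and a dimension-free constant, for any codeword distribution on any separable metric space. For codewords drawn from the source we also find the optimal leading constant in each $p$-norm. Third, we prove a strong law of large numbers for the error, which covers singular sources and whose dimension and moment thresholds are both sharp.
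\end{abstract}

\section{Introduction}\label{sec:intro}
How well a source can be represented by $L$ points is a basic question in data compression, and the decay of the error with $L$ is a standard measure of dimension \citep{zador1982}. In random codebook quantization (RCQ), the $L$ points are drawn independently, usually from the source itself. RCQ requires no training, and it applies whenever samples are available.

\citet{nuzman2026} bounded the mean RCQ error from below using the pairwise distortion distribution (PDD), which is the law of the distortion between two independent samples. The main theorem of \citet{chen2026} adds an upper bound based on the conditional PDD, in which one of the two samples is held fixed. These bounds can be far apart. For their mixture of hypercubes of dimensions $2$ and $10$, the bounds decay as $L^{-1/2}$ and $L^{-1/10}$, up to a logarithm. The gap can be closed with the exact integral formula of \citet{elkayam2020}, and \citet{pronzato2026} optimize the mean over the codeword distribution for spherically symmetric sources.

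In practice a codebook is drawn once and then kept. Its error is a random variable, and the mean says little about how often it is large. For sources on $\Real^n$, \citet{cohort2004} proved laws of large numbers for this variable under conditions on the density of the codewords. \citet{yukich2008} obtained variance asymptotics and central limit theorems, again for densities. In metric spaces, \citet{maurer2022} gave additive deviation bounds for the probability of exceeding one fixed distortion level, in terms of a local packing number, and showed that concentration can fail in high dimension. We know of no matching bounds on the higher moments of the error for general sources.

The aim of this paper is to supply such bounds, at every codebook size and without regularity assumptions. We show that, up to constants, a codebook can be much worse than average for only one reason: it leaves a hole, that is, a region without codewords. We then determine how accurately the conditional PDD measures the effect of holes.

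Our contributions are as follows.
\begin{itemize}
\item We extend the PDD-based RCQ bounds from the mean to all moments (Theorem~\ref{thm:main}), with a gap whose dimension-free order is optimal (Theorem~\ref{thm:log}).
\item We characterize all moments for arbitrary source and codeword distributions (Theorem~\ref{thm:hole}), and we find the best dimension-free leading constant when the two are equal (Theorem~\ref{thm:constant} and Corollary~\ref{cor:lp}).
\item We show that the upper PDD dimension gives a sharp threshold for the error of a single growing codebook to be asymptotic to its mean (Theorem~\ref{thm:slln}).
\end{itemize}

\section{Codebook Quantization}\label{sec:rcq}
Let $(\X,\dist)$ be a separable metric space, fix $\nu>0$, and take the distortion measure $\rho=\dist^\nu$. The main example is $\Real^n$, which always carries a norm, such as $\|\cdot\|_p$. We write
\[
B(x,r)=\{y:\rho(x,y)\le r\},\qquad \rho(x,A)=\inf_{y\in A}\rho(x,y).
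\]
All sets and measures are Borel. Let $X\sim P_X$ be the source, and let $c_1,c_2,\ldots$ be independent codewords with law $P_C$. The error of the codebook $\{c_1,\ldots,c_L\}$ and its moment of order $k$ are
\[
\Delta_L=\int\min_{1\le \ell\le L}\rho(x,c_\ell)\,P_X(dx),\qquad
\mu_{Q,k}(L)=\big(\E\,\Delta_L^k\big)^{1/k}.
\]
We assume throughout that $\E\Delta_1<\infty$. Unless stated otherwise $P_C=P_X$, and we call the common law $P$.

\begin{definition}[PDD and inverse conditional PDD \citep{nuzman2026,chen2026}]
The conditional PDD is $F(r;x)=P_C(B(x,r))$, and the PDD is $F(r)=\E F(r;X)$. The averaged inverse conditional PDD is
\[
G(q)=\E\sup\{r\ge0:F(r;X)\le q\}=\int_0^\infty\Prob\big(F(r;X)\le q\big)\,dr,
\]
where $\sup\emptyset=0$.
\end{definition}

Theorem~1 of \citet{chen2026} states that the mean error $\mu_Q(L)=\E\Delta_L$ satisfies
\begin{equation}\label{eq:old}
\int_0^\infty(1-F(r))^L\,dr\le\mu_Q(L)\le\inf_{t\in[0,1]}\big[t^{L-1}\mu_Q(1)+(1-t^L)G(1-t)\big].
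\end{equation}
The conditional PDD in fact determines the mean. Since $(1-u)^L=\int_u^1L(1-q)^{L-1}dq$,
\begin{equation}\label{eq:mean}
\mu_Q(L)=\int_0^\infty\E\big(1-F(r;X)\big)^L\,dr=\int_0^1L(1-q)^{L-1}G(q)\,dq.
\end{equation}
This identity is a form of Theorem~2 of \citet{elkayam2020}. We use it to define $\mu_Q(L)\in[0,\infty]$ for every real $L>0$. It gives
\begin{equation}\label{eq:Gmu}
(1-q)^LG(q)\le\mu_Q(L),\qquad 0<q<1.
\end{equation}
Section~\ref{sec:bounds} treats the moments $\mu_{Q,k}(L)$ of every order, and Section~\ref{sec:dimension} applies the results to intrinsic dimension.

\section{PDD-based RCQ Moment Bounds}\label{sec:bounds}
This section states the moment bounds. All proofs are deferred to Section~\ref{sec:proofs}. The bounds use a variant of $G$ in which, at each distortion level, at most a fraction $q$ of the source is counted, and only at points where the conditional PDD does not grow too fast.

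\begin{definition}[Capped inverse conditional PDD]\label{def:capped}
For $0<q<1$, $D\ge2$ and $s>0$, let
\begin{align*}
G_D(q)&=\int_0^\infty\min\Big\{q,\ \Prob\big(F(r;X)\le q,\ F(r;X)\le D\,F(6^{-\nu}r;X)\big)\Big\}\,dr,\\
H_D(s)&=\sup_{0<q<1}(1-q)^sG_D(q).
\end{align*}
For $D=\infty$, the condition involving $D$ is omitted.
\end{definition}

\begin{theorem}[PDD-based RCQ moment bounds]\label{thm:main}
Let $L,k\ge1$ be integers. Put $D=\min\{2k,\,2^{\nu+1}13^n\}$ if $\X=\Real^n$, and $D=2k$ for a general metric space. Then
\begin{align*}
\mu_{Q,k}(L)&\ge\underline\mu_{Q,k}(L)=\max\left\{\mu_Q(L),\ \frac{H_D(L/k)}{16\,(5\log_2D)^\nu}\right\},\\
\mu_{Q,k}(L)&\le\overline\mu_{Q,k}(L)=\min\left\{\mu_Q\Big(\frac Lk\Big),\ 2\cdot18^\nu\Big[\mu_Q\Big(\frac L4\Big)+H_D\Big(\frac L{2k}\Big)\Big]\right\}.
\end{align*}
\end{theorem}

Both bounds are computed from the conditional PDD. At $k=1$ both equal \eqref{eq:mean}, so they are at least as tight as \eqref{eq:old}. The new content is the case $k\ge2$. Since $H_D$ is nonincreasing,
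\begin{equation}\label{eq:gap}
\overline\mu_{Q,k}(4L)\le C_\nu\min\{n,\log2k\}^\nu\,\underline\mu_{Q,k}(L),
\end{equation}
with $n=\infty$ for a general metric space. Here and below, $C_\nu$ and $c_\nu$ denote positive constants that depend only on $\nu$. In a fixed dimension, the bounds therefore match up to a constant factor and two bits of rate, uniformly over sources, codebook sizes and moments. By Markov's inequality, the drawn codebook has error at most $e\,\overline\mu_{Q,k}(L)$ with probability at least $1-e^{-k}$.

The proof passes through a geometric quantity. With probability $P_C(A)^L$, all codewords fall in a given set $A$, and the error is then at least $\E\rho(X,A)$.

\begin{definition}[Hole functional]
For $s>0$, let $W(s)=\sup_AP_C(A)^s\,\E\rho(X,A)$, where $A$ ranges over the sets with $P_C(A)>0$.
\end{definition}

The mean and the holes together account for every moment. This is true in any dimension, and without the assumption $P_C=P_X$.

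\begin{theorem}[Arbitrary codeword distribution]\label{thm:hole}
For any $P_X$ and $P_C$ and all integers $L,k\ge1$,
\[
\max\Big\{\mu_Q(L),\ W\Big(\frac Lk\Big)\Big\}\le\mu_{Q,k}(L)\le3^\nu\Big[\mu_Q\Big(\frac L4\Big)+W\Big(\frac L{2k}\Big)\Big].
\]
\end{theorem}

When $P_C=P_X$, the supremum over sets can be compared with the conditional PDD.

\begin{lemma}\label{lem:compare}
Let $s>0$ and $2\le D<\infty$.
\begin{enumerate}
\item[(a)] $W(s)\le H_\infty(s)\le H_D(s)+6^\nu\mu_Q(Ds)$.
\item[(b)] If $\X=\Real^n$ and $D\ge2^{\nu+1}13^n$, then $W(s)\le2^{\nu+1}H_D(s)$.
\item[(c)] $H_D(s)\le16\,(5\log_2D)^\nu\,W(s)$.
\end{enumerate}
\end{lemma}

The next result shows that no other dimension-free bounds based on the conditional PDD can improve the order $(\log k)^\nu$ in \eqref{eq:gap}.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
There are arbitrarily large $k$ for which one can find $L\ge k$, a dimension $n$, and two sources on $(\Real^n,\|\cdot\|_\infty)$ with the following properties. The function $F(\cdot\,;x)$ is the same for both sources and for every $x$ in their supports, while their moments $\mu_{Q,k}$ and $\mu'_{Q,k}$ satisfy
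\[
\mu'_{Q,k}(4L)\ge c_\nu(\log k)^\nu\,\mu_{Q,k}(L)>0.
\]
\end{theorem}

Power-law bounds on the conditional PDD give the order of every moment and of the tail exponent. No density is required.

\begin{corollary}\label{cor:regular}
Suppose that $\min\{1,\beta_1r^\alpha\}\le F(r;x)\le\beta_2r^\alpha$ for all $r>0$ and all $x$ in the support, where $\alpha,\beta_1,\beta_2>0$. Then
\begin{align*}
\mu_{Q,k}(L)&\asymp L^{-1/\alpha}+(k/L)^{1+1/\alpha}&&\text{for }1\le k\le L,\\
-\log\Prob(\Delta_L\ge t)&\asymp L\,t^{\alpha/(\alpha+1)}&&\text{for }CL^{-1/\alpha}\le t\le c.
\end{align*}
The constants $C,c>0$ and those implied by $\asymp$ depend only on $\alpha,\beta_1,\beta_2,\nu$.
\end{corollary}

For these sources, the moments stay comparable to the mean up to order $k=L^{\alpha/(\alpha+1)}$. The elementary bound $\mu_Q(L/k)$ is too large by a factor $k^{1/\alpha}$ throughout this range.

We finally ask for the best constant in front of the mean. For $\kappa>0$, let $m(\kappa)$ be the supremum, over all $c\in\X$ and $r>0$, of the number of points in $B(c,r)$ with pairwise distortions greater than $\kappa r$. The triangle inequality gives $m(2^\nu)=1$. On $\Real^n$, comparing volumes gives $m(\kappa)\le(1+2\kappa^{-1/\nu})^n$.

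\begin{theorem}[Leading constant]\label{thm:constant}
Let $\kappa\ge1$ with $m(\kappa)<\infty$, and let $0<\epsilon<1$. For all integers $L,k\ge1$,
\[
\mu_{Q,k}(L)\le(1+\epsilon)^\nu\left[\kappa\,\mu_Q\big((1-\epsilon)^2L\big)+\frac{3m(\kappa)}{\epsilon^{1+\nu}}\,W\Big(\frac{\epsilon L}k\Big)\right].
\]
\end{theorem}

In a fixed dimension we may take $\kappa=1$. If the bound is to hold uniformly in the dimension, the best constant depends on the norm.

\begin{corollary}\label{cor:lp}
Let $1\le p\le\infty$, $0<\eta<1$ and $\kappa_p=2^{\nu\max\{1/p,\,1-1/p\}}$. If $\kappa>\kappa_p$, there are $C,c>0$ such that
\[
\mu_{Q,k}(L)\le\kappa\,\mu_Q\big((1-\eta)L\big)+C\,H_\infty(cL/k)
\]
for all $n,L,k$ and all sources on $(\Real^n,\|\cdot\|_p)$. If $0<\kappa<\kappa_p$, there are no such constants.
\end{corollary}

For squared Euclidean error, the threshold is $\kappa_2=2$, or about $3$~dB.

\section{PDD Dimension of a Single Codebook}\label{sec:dimension}
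\citet{chen2026} define the upper PDD dimension and the RCQ dimension by
\[
\overline d_Q(X)=\nu\lim_{q\to0}\frac{\log q}{\log G(q)},\qquad
d_Q(X)=\nu\lim_{L\to\infty}\frac{\log L}{\log(1/\mu_Q(L))},
\]
and show that $d_Q(X)\le\overline d_Q(X)$. Equality is a simple consequence of \eqref{eq:Gmu}, and we record it as part (a) below. Parts (b) and (c) show that the same dimension governs whether one growing codebook follows the average.

\begin{theorem}[Strong law for RCQ]\label{thm:slln}
Fix $0<d<\infty$. In (a) and (b), let $X$ be a source on $\Real^n$ with $\overline d_Q(X)=d$.
\begin{enumerate}
\item[(a)] The dimension $d_Q(X)$ exists and equals $d$.
\item[(b)] If $d>\nu$ and $\E\|X\|^a<\infty$ for some $a>\nu d/(d-\nu)$, then $\Delta_L/\mu_Q(L)\to1$ almost surely, and $\mu_{Q,k}(L)/\mu_Q(L)\to1$ for every $k$.
\item[(c)] There is a source on $\Real$ with $\overline d_Q(X)=d$ for which $\Delta_L/\mu_Q(L)$ does not tend to $1$ in probability. It is bounded if $d\le\nu$, and it has a finite moment of order $\nu d/(d-\nu)$ if $d>\nu$.
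\end{enumerate}
\end{theorem}

Part (b) allows fractal sources and mixtures of different dimensions, and it does not require $L^{\nu/d}\mu_Q(L)$ to converge. For sources with a density, the moment threshold with $d=n$ appears in the work of \citet{penrose2011} on sums of nearest-neighbor distances.

\section{Conclusion}
We have extended the PDD-based bounds on the RCQ error from the mean to all moments. In fixed dimension, the conditional PDD determines each moment up to a constant factor and two bits of rate. Uniformly in the dimension, it does so up to a factor of order $(\log 2k)^\nu$, which is optimal. The same method gives the best leading constant for each $p$-norm and a strong law that includes singular sources. Our results concern population quantities, and we have not studied the estimation of $H_D$ from finite data.

\section{Detailed Proofs}\label{sec:proofs}
We first establish two auxiliary lemmas and then prove the results in the order in which they were stated.

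\subsection{Auxiliary lemmas: a packing inequality and a moment expansion}
The first lemma rests on a version for measures of the independence number bound of \citet{caro1979} and \citet{wei1981}.

\begin{lemma}\label{lem:packing}
Let $\pi$ be a finite measure on $\X$, let $V\subseteq\X$, and let $r,\kappa,\theta>0$ with $m(\kappa)<\infty$. Then
\[
\pi\big\{x:P(V\cap B(x,r))>\theta\,\pi(B(x,\kappa r))\big\}\le\frac{m(\kappa)}\theta\,P(V).
\]
\end{lemma}

\emph{Proof:}
We claim that, for every $c\in\X$,
\begin{equation}\label{eq:carowei}
\int_{B(c,r)}\frac{\pi(dx)}{\pi(B(x,\kappa r))}\le m(\kappa).
\end{equation}
We may assume $\pi(B(c,r))>0$. Let $\bar\pi$ be the normalized restriction of $\pi$ to $B(c,r)$, and draw $Y_1,Y_2,\ldots$ independently from $\bar\pi$. Keep $Y_j$ if $\rho(Y_j,Y_i)>\kappa r$ for all $i<j$. At most $m(\kappa)$ points are kept, and the expected number kept is
\[
\sum_{j\ge1}\int\big(1-\bar\pi(B(x,\kappa r))\big)^{j-1}\bar\pi(dx)=\int\frac{\bar\pi(dx)}{\bar\pi(B(x,\kappa r))}.
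\]
This is at least the left side of \eqref{eq:carowei}, which proves the claim. Integrating \eqref{eq:carowei} over $c\in V$ with respect to $P$ gives
\[
\int\frac{P(V\cap B(x,r))}{\pi(B(x,\kappa r))}\,\pi(dx)\le m(\kappa)P(V).
\]
The lemma follows from Markov's inequality. \qed

In the second lemma, $P_C$ is arbitrary. Fix $\kappa,\gamma\ge1$ and $0<\epsilon<1$. For $V\subseteq\X$ and $r>0$, define
\[
\mathcal N(V,r)=\Big\{x:\ 1-P_C\big(V\cup B(x,r)\big)>\big(1-P_C(V)\big)\big(1-F(r/\kappa;x)\big)^{1-\epsilon}\Big\}.
\]
Informally, these are the points whose ball becomes much easier to leave empty once $V$ is empty. For a finite family of pairs $(x_j,r_j)_{j\in I}$, define
\begin{equation}\label{eq:family}
V_r=\bigcup_{j\in I:\,r_j>r}B(x_j,r_j),\qquad A=\X\setminus\bigcup_{j\in I}B(x_j,\gamma r_j).
\end{equation}

\begin{lemma}\label{lem:expansion}
Suppose that, for some $\Lambda>0$, every finite family with $P_C(A)>0$ satisfies
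\begin{equation}\label{eq:hyp}
\int_0^\infty P_X\big(\mathcal N(V_r,r)\big)\,dr\le\Lambda\,\E\rho(X,A).
\end{equation}
Then $\mu_{Q,k}(L)\le\gamma\big[\kappa\,\mu_Q((1-\epsilon)^2L)+\Lambda\,W(\epsilon L/k)\big]$.
\end{lemma}

The proof sorts the factors of a moment into nearly independent ones and overlapping ones. This is in the spirit of the upper tail bounds of \citet{janson2004} for subgraph counts.

\emph{Proof:}
We may assume that the right side is finite. Let $\sigma$ be the product of $P_X$ and Lebesgue measure on $(0,\infty)$. Then
\begin{equation}\label{eq:layer}
\Delta_L=\gamma\int\one\{c_1,\ldots,c_L\notin B(x,\gamma r)\}\,\sigma(dx,dr),
\end{equation}
and Tonelli's theorem gives
\begin{equation}\label{eq:kth}
\E\Delta_L^k=\gamma^k\int\Big[1-P_C\Big(\bigcup_{i=1}^kB(x_i,\gamma r_i)\Big)\Big]^L\prod_{i=1}^k\sigma(dx_i,dr_i).
\end{equation}
Outside a null set, the $r_i$ are distinct. Scan the indices in decreasing order of $r_i$. Call $i$ a \emph{leader} if $x_i\notin\mathcal N(V,r_i)$, where $V$ is the union of the balls $B(x_j,r_j)$ of the earlier leaders.

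Fix $I\subseteq\{1,\ldots,k\}$, and consider the configurations whose set of leaders is $I$. Define $V_r$ and $A$ by \eqref{eq:family}. These sets depend only on the pairs indexed by $I$, and the integrand in \eqref{eq:kth} is at most $P_C(A)^L$. Chaining the inequalities that define the successive leaders gives
\begin{equation}\label{eq:product}
P_C(A)\le1-P_C\Big(\bigcup_{j\in I}B(x_j,r_j)\Big)\le\prod_{j\in I}\big(1-F(r_j/\kappa;x_j)\big)^{1-\epsilon}.
\end{equation}
Each index $i\notin I$ satisfies $x_i\in\mathcal N(V_{r_i},r_i)$.

Hold the pairs indexed by $I$ fixed, subject to \eqref{eq:product} and $P_C(A)>0$. By \eqref{eq:hyp}, each remaining pair ranges over a set of $\sigma$-measure at most $\Lambda\E\rho(X,A)$. Integrating over the remaining pairs thus gives at most
\[
P_C(A)^L\big(\Lambda\,\E\rho(X,A)\big)^{k-|I|}\le P_C(A)^{(1-\epsilon)L}\big(\Lambda\,W(\epsilon L/k)\big)^{k-|I|}.
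\]
Now apply \eqref{eq:product} and integrate over the pairs indexed by $I$, without any constraint. The contribution of $I$ to the integral in \eqref{eq:kth} is at most
\[
\big(\kappa\,\mu_Q((1-\epsilon)^2L)\big)^{|I|}\big(\Lambda\,W(\epsilon L/k)\big)^{k-|I|}.
\]
Summing over $I$ with the binomial theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}: RCQ moment bounds}
We use Theorem~\ref{thm:hole} and Lemma~\ref{lem:compare}, which are proved in the next two subsections. The lower bound follows from Theorem~\ref{thm:hole} and Lemma~\ref{lem:compare}(c).

Minkowski's integral inequality, applied to \eqref{eq:layer} with $\gamma=1$, gives
\[
\mu_{Q,k}(L)\le\int(1-F(r;x))^{L/k}\,\sigma(dx,dr)=\mu_Q(L/k).
\]
For the other upper bound, put $s=L/(2k)$. If $D=2k$, Lemma~\ref{lem:compare}(a) gives $W(s)\le H_D(s)+6^\nu\mu_Q(L)$. Otherwise Lemma~\ref{lem:compare}(b) gives $W(s)\le2^{\nu+1}H_D(s)$. In both cases,
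\[
3^\nu\big[\mu_Q(L/4)+W(s)\big]\le2\cdot18^\nu\big[\mu_Q(L/4)+H_D(s)\big],
\]
and Theorem~\ref{thm:hole} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hole}: arbitrary codeword distribution}
Jensen's inequality gives $\mu_{Q,k}(L)\ge\mu_Q(L)$. The event that all codewords lie in $A$ shows that $\E\Delta_L^k\ge P_C(A)^L(\E\rho(X,A))^k$. Hence $\mu_{Q,k}(L)\ge W(L/k)$.

For the upper bound, we apply Lemma~\ref{lem:expansion} with $\kappa=1$, $\gamma=3^\nu$ and $\epsilon=1/2$. If $B(x,r)$ is disjoint from $V$, then $x\notin\mathcal N(V,r)$, because
\[
1-P_C(V)-F(r;x)\le(1-P_C(V))(1-F(r;x))\le(1-P_C(V))(1-F(r;x))^{1/2}.
\]
So if $x\in\mathcal N(V_r,r)$, the ball $B(x,r)$ meets some $B(x_j,r_j)$ with $r_j>r$, and $\dist(x,x_j)\le2r_j^{1/\nu}$. Every point of $A$ is at distance more than $3r_j^{1/\nu}$ from $x_j$. It follows that $\rho(x,A)\ge r_j>r$. Integrating over $r$ proves \eqref{eq:hyp} with $\Lambda=1$. \qed

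\subsection{Proof of Lemma~\ref{lem:compare}: holes and the conditional PDD}
Sets with $P(A)=1$ contribute zero to $W$. In (a) and (b) we therefore take $P(A)=1-q$ with $0<q<1$. We put $U_r=\{x:\rho(x,A)>r\}$, so that $P(U_r)\le q$ and $\int_0^\infty P(U_r)\,dr=\E\rho(X,A)$. In (b) and (c), $\phi(r)$ denotes the integrand that defines $G_D(q)$.

\emph{Part (a).}
If $x\in U_r$, then $B(x,r)$ misses $A$, so $F(r;x)\le q$. Hence $\E\rho(X,A)\le G_\infty(q)$, which gives $W\le H_\infty$. Next, if $D\,F(6^{-\nu}r;x)<F(r;x)\le q$, then $F(6^{-\nu}r;x)\le q/D$. Therefore
\[
G_\infty(q)\le G_D(q)+6^\nu G(q/D).
\]
By Bernoulli's inequality and \eqref{eq:Gmu}, we have $(1-q)^sG(q/D)\le(1-q/D)^{Ds}G(q/D)\le\mu_Q(Ds)$. This proves (a).

\emph{Part (b).}
If $x\in U_{2^\nu r}$, then $B(x,r)\subseteq U_r$, so $F(r;x)=P(U_r\cap B(x,r))\le q$. Apply Lemma~\ref{lem:packing} with $\pi=P$, $V=U_r$, $\kappa=6^{-\nu}$ and $\theta=D$. It shows that the points of $U_{2^\nu r}$ with $F(r;x)>D\,F(6^{-\nu}r;x)$ have mass at most $13^nP(U_r)/D$. The other points of $U_{2^\nu r}$ have mass at most $\phi(r)$. Thus
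\[
P(U_{2^\nu r})\le\phi(r)+2^{-\nu-1}P(U_r).
\]
Integration gives $2^{-\nu}\E\rho(X,A)\le G_D(q)+2^{-\nu-1}\E\rho(X,A)$. The expectation is finite because $\mu_Q(1)<\infty$, and (b) follows.

\emph{Part (c).}
We construct a hole by region growing, a technique from graph partitioning \citep{leighton1999}. Fix $q\in(0,1)$ with $G_D(q)>0$, and let $0<a<G_D(q)$. Since
\[
G_D(q)=\int_1^2\sum_{j\in\mathbb Z}2^j\phi(2^j\tau)\,d\tau,
\]
there are finitely many levels $r_1>\cdots>r_M$ with $r_{j+1}\le r_j/2$ and $\sum_jr_j\phi(r_j)>a$. By separability, $F(r_j;x)>0$ for $P$-almost every $x$. So for a sufficiently small $\eta>0$, the sets
\[
S_j=\big\{x:\ \eta\le F(r_j;x)\le q,\ \ F(r_j;x)\le D\,F(6^{-\nu}r_j;x)\big\}
\]
satisfy
\begin{equation}\label{eq:levels}
\sum_jr_j\min\{q,P(S_j)\}>a.
\end{equation}

Let $J=\lceil\log_2(2D)\rceil$, so that $J\le3\log_2D$. We start with $V=\emptyset$ and add balls to $V$ in stages $j=1,\ldots,M$. The whole procedure halts as soon as $P(V)>q$. At each moment, $\pi$ denotes the restriction of $P$ to $\X\setminus V$.

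In stage $j$, we repeat the following step as long as some $x\in S_j$ satisfies
\begin{equation}\label{eq:eligible}
\pi\big(B(x,3^{-\nu}r_j)\big)\ge\frac{F(r_j;x)}{2D}.
\end{equation}
For such an $x$, let
\[
B_i=B\Big(x,\Big(\frac13+\frac{2i}{3J}\Big)^\nu r_j\Big),\qquad0\le i\le J.
\]
Since $\pi(B_J)\le F(r_j;x)\le2^J\pi(B_0)$, there is an $i<J$ with $\pi(B_{i+1})\le2\pi(B_i)$. We call $B_i\setminus V$ the \emph{core} of the step, and we then add $B_{i+1}$ to $V$. The added ball has mass at most $q$. The core carries at least half of the newly added mass, and its points have distortion at least $(2/(3J))^\nu r_j$ from the complement of the added ball. Cores of different steps are disjoint. Each step adds mass at least $\eta/(2D)$, so there are finitely many steps.

Let $w_j$ be the mass added in stage $j$, with $w_j=0$ if that stage is not reached. We claim that
\begin{equation}\label{eq:mass}
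w_1+\cdots+w_j\ge\tfrac12\min\{q,P(S_j)\}.
\end{equation}
This is clear if the procedure has halted by the end of stage $j$. Otherwise, at the end of that stage, \eqref{eq:eligible} fails for every $x\in S_j$. For such $x$ we have $\pi(B(x,3^{-\nu}r_j))<F(6^{-\nu}r_j;x)/2$, and hence
\[
P\big(V\cap B(x,6^{-\nu}r_j)\big)\ge F(6^{-\nu}r_j;x)-\pi\big(B(x,3^{-\nu}r_j)\big)>\pi\big(B(x,3^{-\nu}r_j)\big).
\]
Lemma~\ref{lem:packing} with $\kappa=2^\nu$ and $\theta=1$ gives $\pi(S_j)\le P(V)$. So $P(S_j)\le2P(V)$, which proves \eqref{eq:mass}. Combining \eqref{eq:levels} and \eqref{eq:mass} gives
\[
a<2\sum_iw_i\sum_{j\ge i}r_j\le4\sum_iw_ir_i.
\]

Let $A'$ be the complement of the last ball added, and let $A''$ be the complement of the union of all the other balls. Both sets have mass at least $1-q$. Summing over the cores, we obtain
\[
\E\rho(X,A')+\E\rho(X,A'')\ge\Big(\frac2{3J}\Big)^\nu\sum_j\frac{w_jr_j}2\ge\frac a{8\,(5\log_2D)^\nu}.
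\]
The better of the two sets gives $16\,(5\log_2D)^\nu W(s)\ge(1-q)^sa$. It remains to let $a\uparrow G_D(q)$ and take the supremum over $q$. \qed

\subsection{Proof of Theorem~\ref{thm:log}: two sources with the same conditional PDD}
By a theorem of \citet{erdos1963}, there is an absolute constant $C_0$ such that, for every $g\ge1$, some $6$-regular graph with $N\le C_0^g$ vertices has no cycle of length at most $2g$. Take $g$ large and even. For $0\le j\le g$, every graph ball of radius $j$ has $1+2n_j$ vertices, where $n_j=3(5^j-1)/4$. In particular, $N\ge5^g$.

The first source is uniform on the vertices, with the graph distance truncated at $g$. The second source is uniform on $\mathbb Z/N\mathbb Z$, with
\[
\dist(x,y)=\min\big\{g,\ \min\{j\ge0:|x-y|\le n_j\}\big\},
\]
where $|x-y|$ is the cyclic distance. This is a metric because $n_i+n_j\le n_{i+j}$. In both spaces, every metric ball of integer radius $j<g$ has $1+2n_j$ points, and every ball of radius $g$ is the whole space. The conditional PDDs therefore agree. The map $x\mapsto(\dist(x,y))_y$ embeds each space isometrically in $(\Real^N,\|\cdot\|_\infty)$.

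Put $b=2^{g/2}$, $L=N^2$ and $k=bN$. Then $k\le L$ and $\log k=O(g)$.

For the second source, let $A$ be the complement of an arc of $b$ points. The middle $b/2$ points of the arc are at cyclic distance at least $b/4$ from $A$. Since $n_j<5^j$, their distance from $A$ is at least $\log_5(b/4)\ge g/10$. Also $P(A)^{4L/k}=(1-b/N)^{4N/b}\ge4^{-4}$. Theorem~\ref{thm:hole} gives
\begin{equation}\label{eq:cycle}
\mu'_{Q,k}(4L)\ge c_\nu\,g^\nu\,b/N.
\end{equation}

For the first source, the absence of short cycles forces any subgraph of minimum degree at least $3$ to have at least $2^g$ vertices. By repeatedly deleting vertices of degree at most $2$, we see that any set $S$ with $|S|<2^g$ spans at most $2|S|$ edges.

Let $A$ be a nonempty set whose complement has $v$ vertices. Then $P(A)^{L/(2k)}\le e^{-v/(2b)}$. Suppose first that $v<2^g$, and let $T_j=\{x:\dist(x,A)\ge j\}$ for $1\le j\le g$. For $j<g$, at least $6|T_{j+1}|-2|T_{j+1}|$ edges touch $T_{j+1}$, and all of them lie inside $T_j$. Hence $|T_{j+1}|\le|T_j|/2$, and
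\[
P(A)^{L/(2k)}\,\E\rho(X,A)\le e^{-v/(2b)}\,\frac vN\sum_{j\ge1}j^\nu2^{1-j}\le C_\nu\frac bN.
\]
If instead $v\ge2^g=b^2$, the left side is at most $g^\nu e^{-v/(2b)}v/N\le2g^\nu e^{-b/4}\,b/N$, which is at most $b/N$ for large $g$. Finally, $\mu_Q(L/4)\le g^\nu e^{-N/4}\le b/N$ for large $g$. Theorem~\ref{thm:hole} now gives $0<\mu_{Q,k}(L)\le C_\nu b/N$. Comparison with \eqref{eq:cycle} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:regular}: explicit moments and tails}
By \eqref{eq:mean}, $\mu_Q(s)\le\int_0^\infty e^{-s\beta_1r^\alpha}dr=O(s^{-1/\alpha})$ for all $s>0$. Restricting the integral in \eqref{eq:mean} to $\beta_2r^\alpha\le1/(2L)$ gives $\mu_Q(L)\ge\frac12(2\beta_2L)^{-1/\alpha}$. Also $G_\infty(q)\le q\,(q/\beta_1)^{1/\alpha}$, so $W(s)=O(s^{-1-1/\alpha})$ by Lemma~\ref{lem:compare}(a). Theorem~\ref{thm:hole} gives the upper bound on the moments.

For $0<q\le1/2$, choose $r$ with $\beta_2r^\alpha=q$, and fix $x$ in the support. With probability at least $(1-q)^L\ge4^{-qL}$, the ball $B(x,r)$ contains no codeword. On this event,
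\[
\Delta_L\ge2^{-\nu}r\,F(2^{-\nu}r;x)\ge c'q^{1+1/\alpha}
\]
for a constant $c'>0$. The choice $q=k/(2L)$ completes the lower bound on the moments. The choice $q=(t/c')^{\alpha/(\alpha+1)}$ gives the lower bound on $\Prob(\Delta_L\ge t)$.

For the upper bound on this probability, take $k=\lfloor c''Lt^{\alpha/(\alpha+1)}\rfloor$. If $c''$ is small, $c\le1$, and $C$ is then chosen large, we have $1\le k\le L$ and $\mu_{Q,k}(L)\le t/e$. Markov's inequality gives $\Prob(\Delta_L\ge t)\le e^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm:constant}: the leading constant}
We apply Lemma~\ref{lem:expansion} with $\gamma=(1+\epsilon)^\nu$. The main step is to show that, for every $V$ and $r$,
\begin{equation}\label{eq:blocked}
P\big(\mathcal N(V,r)\big)\le\frac{3m(\kappa)}\epsilon\,P(V).
\end{equation}
Put $v=P(V)$. We may assume $v<\epsilon/2$, since otherwise the right side exceeds $1$. Let $\pi$ be the restriction of $P$ to $\X\setminus V$. For $x\in\mathcal N(V,r)$, write $u=F(r/\kappa;x)$ and $w=\pi(B(x,r))$. Since $\kappa\ge1$,
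\[
1-u\ge1-v-w>(1-v)(1-u)^{1-\epsilon}.
\]
The outer terms give $u<1$ and $1-v<(1-u)^\epsilon\le1-\epsilon u$. Hence $u<v/\epsilon<1/2$. The second inequality, together with $(1-u)^{-\epsilon}\ge1+\epsilon u$, then gives
\[
w<1-(1-u)^{1-\epsilon}\le u-\epsilon u(1-u)\le u-\epsilon u/2.
\]
Consequently,
\[
P\big(V\cap B(x,r/\kappa)\big)\ge u-w>\epsilon u/2\ge\epsilon w/2.
\]
Lemma~\ref{lem:packing}, at level $r/\kappa$ and with $\theta=\epsilon/2$, gives $\pi(\mathcal N(V,r))\le2m(\kappa)v/\epsilon$. Adding the mass of $V$ proves \eqref{eq:blocked}.

Now let $V_r$ and $A$ be as in \eqref{eq:family}. By the triangle inequality, every $y\in V_r$ has $\rho(y,A)\ge\epsilon^\nu r$. Therefore $\int_0^\infty P(V_r)\,dr\le\epsilon^{-\nu}\E\rho(X,A)$. With \eqref{eq:blocked}, this proves \eqref{eq:hyp} for $\Lambda=3m(\kappa)\epsilon^{-1-\nu}$. \qed

\subsection{Proof of Corollary~\ref{cor:lp}: the threshold for $p$-norms}
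We first check that, for $\kappa'>\kappa_p$, the number $m(\kappa')$ is bounded independently of $n$. The argument is classical; see \citet{wells1975}. For $p=\infty$ we have $m(\kappa')=1$. For $p<\infty$, give $\{1,\ldots,m\}$ and its square the uniform probability measures. The linear map $(y_i)\mapsto(y_i-y_j)$ has norm at most $2$, $\sqrt2$ and $2$ between the corresponding $L^1$, $L^2$ and $L^\infty$ spaces. By the Riesz--Thorin theorem, its norm on $L^p$ is at most $\kappa_p^{1/\nu}$. Applying this to each coordinate of $x_1,\ldots,x_m\in\Real^n$ and summing gives
\[
\frac1{m^2}\sum_{i,j}\|x_i-x_j\|_p^p\le\kappa_p^{p/\nu}\,\frac1m\sum_i\|x_i\|_p^p.
\]
For $m$ points in the unit ball with pairwise distortions above $\kappa'$, this forces $1-1/m\le(\kappa_p/\kappa')^{p/\nu}<1$, which bounds $m$.

Given $\kappa>\kappa_p$, choose $\kappa'\in(\kappa_p,\kappa)$ and then $\epsilon>0$ with $(1+\epsilon)^\nu\kappa'\le\kappa$ and $(1-\epsilon)^2\ge1-\eta$. Theorem~\ref{thm:constant} and Lemma~\ref{lem:compare}(a) give the stated inequality.

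For the converse, we adapt the example in Proposition~2.6 of \citet{maurer2022}. Let $n\ge L^2$ be a power of two. There are $n$ unit vectors in $(\Real^n,\|\cdot\|_p)$ with pairwise distortion $\kappa_p$: the basis vectors if $p\le2$, and the normalized rows of a Hadamard matrix if $p>2$. For $0<a<L$, give the origin mass $a/L$, and spread the remaining mass evenly over these vectors.

All distortions are at most $\kappa_p$, and $F(r;x)\ge a/L$ for $r\ge1$. Hence
\[
\mu_Q((1-\eta)L)\le1+\kappa_pe^{-(1-\eta)a},\qquad H_\infty(s)\le\kappa_p/s.
\]
With probability $(1-a/L)^L$ the origin is not drawn, and then $\Delta_L\ge\kappa_p(1-a/L)(1-1/L)$. If the inequality of the corollary holds, letting $L\to\infty$ gives
\[
\kappa_pe^{-a/k}\le\kappa\big(1+\kappa_pe^{-(1-\eta)a}\big).
\]
Letting $k\to\infty$ and then $a\to\infty$ shows that $\kappa\ge\kappa_p$. \qed

\subsection{Proof of Theorem~\ref{thm:slln}: the strong law and its sharpness}
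\emph{Part (a).}
By assumption, $G(q)=q^{\nu/d+o(1)}$ as $q\to0$. For $L\ge1$ we have $(1-u)^L\le\one\{u\le q\}+(1-q)^{L-1}(1-u)$, and so
\[
\mu_Q(L)\le G(q)+(1-q)^{L-1}\mu_Q(1).
\]
Take $q=(\log L)^2/L$ here, and $q=1/(2L)$ in \eqref{eq:Gmu}. Together these give $\mu_Q(L)=L^{-\nu/d+o(1)}$.

\emph{Part (b).}
By \eqref{eq:mean} and H\"older's inequality, $\log\mu_Q$ is convex and nonincreasing. Its slope on $[L/2,\infty)$ is therefore bounded in absolute value by that of its chord over $[L/4,L/2]$. By (a), the latter is $O(\log L/L)$. Thus
\begin{equation}\label{eq:slow}
\left|\log\frac{\mu_Q(L')}{\mu_Q(L)}\right|=O\Big(\frac{|L'-L|\log L}L\Big),\qquad L'\ge L/2.
\end{equation}

Choose $R$ with $\Prob(\|X\|\le R)>1/2$. If $q\le1/2$, then $F(r;x)\le q$ implies $r<(\|x\|+R)^\nu$. By Markov's inequality, $\Prob(F(r;X)\le q)=O(r^{-a/\nu})$. Since $a>\nu$, it follows that $G_\infty(q)=O(q^{1-\nu/a})$. If $q>1/2$ and $s\ge1$, then \eqref{eq:Gmu} gives $(1-q)^sG_\infty(q)\le2^{1-s}\mu_Q(1)$. Hence
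\[
W(s)\le H_\infty(s)=O(s^{\nu/a-1})\qquad\text{as }s\to\infty.
\]
The assumption on $a$ says exactly that $\nu/a-1<-\nu/d$.

Fix $k$, and apply Theorem~\ref{thm:constant} with $\kappa=1$, $m(1)\le3^n$ and $\epsilon=(\log L)^{-7}$. The term containing $W$ is smaller than $\mu_Q(L)$ by a power of $L$. Using \eqref{eq:slow} for the other term, we obtain
\[
1\le\frac{\mu_{Q,k}(L)}{\mu_Q(L)}\le1+O\big((\log L)^{-6}\big).
\]
In particular, $\Delta_L/\mu_Q(L)$ has mean $1$ and variance $O((\log L)^{-6})$. Along $L_j=\lceil\exp(j^{1/3})\rceil$ these variances are summable, so $\Delta_{L_j}/\mu_Q(L_j)\to1$ almost surely. Since $L_{j+1}/L_j=1+O(j^{-2/3})$, \eqref{eq:slow} gives $\mu_Q(L_{j+1})/\mu_Q(L_j)\to1$. Both $\Delta_L$ and $\mu_Q(L)$ are nonincreasing in $L$, so the convergence extends to all $L$.

\emph{Part (c).}
Put $\beta=1/d-1/\nu$, and give mass $2^{-j}$ to the point
\[
x_j=2^{-\beta j}j^{-1-2|\beta|},\qquad j\ge1.
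\]
If $d\le\nu$, all these points lie in $[0,1]$. If $d>\nu$, then $1/|\beta|=\nu d/(d-\nu)$, and $\E|X|^{1/|\beta|}\le\sum_jj^{-2}<\infty$. In both cases $\mu_Q(1)<\infty$.

The gaps $h_j=|x_{j+1}-x_j|$ satisfy $h_{j+1}/h_j\to2^{-\beta}$. For large $J$, the atom nearest to $x_J$ is $x_{J-1}$ or $x_{J+1}$, so its distance from $x_J$ is comparable to $h_J$. Since $2^{-\beta\nu}=2^{1-\nu/d}<2$, summing the gaps shows that there are $\theta\in(1,2)$ and $C<\infty$ with
\begin{equation}\label{eq:gaps}
|x_{J+i}-x_J|^\nu\le C\theta^ih_J^\nu\qquad\text{for all $i\ge0$ and all large $J$.}
\end{equation}

Let $2^{-J}\le q<2^{1-J}$. The atoms with $j<J$ have mass above $q$ and contribute nothing to $G(q)$. For $j\ge J$, we have $F(r;x_j)>q$ once $r\ge|x_j-x_{J-1}|^\nu$. So \eqref{eq:gaps}, applied at $J-1$, gives $G(q)=O(2^{-J}h_J^\nu)$. The atom $x_J$ alone gives a lower bound of the same order. Since $2^{-J}h_J^\nu=2^{-J\nu/d+o(J)}$, we conclude that $\overline d_Q(X)=d$.

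Now take $L=2^J$. By \eqref{eq:Gmu} with $q=2^{-J}$, we have $\mu_Q(L)\ge c\,2^{-J}h_J^\nu$ for a constant $c>0$. Let $\mathcal E$ be the event that $x_1,\ldots,x_{J+M}$ all appear in the codebook. On $\mathcal E$, \eqref{eq:gaps} gives
\[
\Delta_L\le C\,2^{-J}h_J^\nu\sum_{i>M}(\theta/2)^i\le\mu_Q(L)/2,
\]
provided that $M$ is a sufficiently large constant.

The first half of the codebook contains $x_1,\ldots,x_{J-1}$ with probability at least $1-\sum_{i\ge1}\exp(-2^{i-1})>0.4$. Divide the second half into $M+1$ blocks of nearly equal size, indexed by $i=0,\ldots,M$. Block $i$ contains $x_{J+i}$ with probability bounded away from zero as $J\to\infty$. By independence, $\Prob(\mathcal E)$ is bounded away from zero. Hence $\Delta_L/\mu_Q(L)$ does not tend to $1$ in probability. \qed

\begin{thebibliography}{99}

\bibitem[Caro(1979)]{caro1979}
Y.~Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

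\bibitem[Chen et~al.(2026)]{chen2026}
X.~Chen, C.~Nuzman, and S.~Jalali. Pairwise distortion distribution with graph-based importance sampling for quantization error and intrinsic dimension estimation. arXiv:2611.04341, 2026.

\bibitem[Cohort(2004)]{cohort2004}
P.~Cohort. Limit theorems for random normalized distortion. \emph{Annals of Applied Probability}, 14(1):118--143, 2004.

\bibitem[Elkayam and Feder(2020)]{elkayam2020}
N.~Elkayam and M.~Feder. One shot approach to lossy source coding under average distortion constraints. arXiv:2001.03983, 2020.

\bibitem[Erd\H{o}s and Sachs(1963)]{erdos1963}
P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem[Janson et~al.(2004)]{janson2004}
S.~Janson, K.~Oleszkiewicz, and A.~Ruci\'nski. Upper tails for subgraph counts in random graphs. \emph{Israel Journal of Mathematics}, 142:61--92, 2004.

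\bibitem[Leighton and Rao(1999)]{leighton1999}
T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6):787--832, 1999.

\bibitem[Maurer(2022)]{maurer2022}
A.~Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

\bibitem[Nuzman et~al.(2026)]{nuzman2026}
C.~Nuzman, J.~Chae, K.~R. Mestav, and U.~Mitra. Pairwise distortion distribution for compression and quantization. arXiv:2611.11967, 2026.

\bibitem[Penrose and Yukich(2011)]{penrose2011}
M.~D. Penrose and J.~E. Yukich. Laws of large numbers and nearest neighbor distances. In \emph{Advances in Directional and Linear Statistics}, pages 189--199. Physica-Verlag, 2011.

\bibitem[Pronzato and Zhigljavsky(2026)]{pronzato2026}
L.~Pronzato and A.~Zhigljavsky. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772, 2026.

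\bibitem[Wei(1981)]{wei1981}
V.~K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.

\bibitem[Wells and Williams(1975)]{wells1975}
J.~H. Wells and L.~R. Williams. \emph{Embeddings and Extensions in Analysis}. Springer, 1975.

\bibitem[Yukich(2008)]{yukich2008}
J.~E. Yukich. Limit theorems for multi-dimensional random quantizers. \emph{Electronic Communications in Probability}, 13:507--517, 2008.

\bibitem[Zador(1982)]{zador1982}
P.~L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Transactions on Information Theory}, 28(2):139--149, 1982.

\end{thebibliography}

\end{document}
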